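# Optimal Quantizers with Parameterized Distortion Measures for Monotone and Log-Concave Sources on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scalar quantizers in which every reproduction point tunes its own distortion function, as an unmanned aerial vehicle (UAV) does by choosing its flight height. The regions of such a quantizer can be disconnected, and the optimum had been determined only for a uniform source. For every monotone density with finite distortion and every number of points, we prove that the optimal regions are intervals and that the heights are non-decreasing as the density falls. For every log-concave density, we prove that the design over interval partitions is a convex program in the cell probabilities, with a unique solution. Hence a monotone log-concave source has exactly one optimal quantizer, and a Lloyd-like algorithm converges to it from any initial interval partition. For sufficiently many points, the same holds for positive Lipschitz log-concave densities on a compact interval. Log-concavity alone does not force interval regions, as an asymmetric Laplace source shows.

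## I. Introduction

Guo, Walk, and Jafarkhani [1] introduced quantizers whose distortion functions carry one adjustable parameter per reproduction point. In their application, the points are the ground positions of UAVs, the parameters are flight heights, and the distortion is a transmit power. They found the unique optimum for a uniform source on an interval. For non-uniform planar sources, their simulations showed a gain from unequal heights. Adjustable beamwidths were added in [2], and prescribed point-dependent distortions were studied in [3]. To our knowledge, no structure or uniqueness theorem is known for tuned parameters and non-uniform sources, even on the line.

For one fixed convex distortion function, this theory is classical. Fleischer [4], Trushkin [5], and Kieffer [6] proved uniqueness of the locally optimal scalar quantizer under log-concavity. There are analogues for dual quantization [7] and Bregman divergences [8]. In these problems the regions are automatically intervals.

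With tunable heights, two difficulties appear. First, the regions form a Möbius diagram [9], in which a high UAV may serve users on both sides of a low one. The rearrangement that excludes this in [1] needs a constant density. Second, the centroid of a region consists of two coupled variables, so the classical uniqueness theorems do not apply.

We resolve the first difficulty on every monotone tail of the density by an exchange of two UAVs (Theorem 1). We resolve the second by showing that the optimized cell distortion is convex in quantile coordinates (Lemma 4 and Theorem 2). This step uses the quantile description of log-concavity [10] and the comparison of distributions by spread [11]. Theorem 3 combines both into a global uniqueness theorem. The theorems hold for all path-loss exponents and beamwidths of [1], [2].

*Notation.* We write $[N]=\{1,\dots,N\}$ and $x_+=\max(x,0)$. The length of an interval $V$ is $|V|$.

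## II. System model

A UAV at ground position $q\in\mathbb R$ and height $h>0$ serves a user at $\omega\in\mathbb R$. Let $\alpha\ge1$ be the path-loss exponent, and let the antenna gain at radiation angle $\theta$ be $\cos^\kappa\theta$ with $\kappa>0$. Up to a constant, the required power is $D(\omega-q,h)$, where [2]

$$D(r,h)=\frac{(r^2+h^2)^\gamma}{h^\kappa},\qquad \gamma=\frac{\alpha+\kappa}{2}.$$

The model of [1] is $\kappa=1$. We use three properties of $D$.

- **(D1)** $D$ is homogeneous of degree $\alpha$, strictly increasing in $|r|$, and at least $(r^2+h^2)^{\alpha/2}$.
- **(D2)** $D$ is jointly convex. Indeed, $t^{2\gamma}h^{-\kappa}$ is increasing in $t$ and is convex since $2\gamma\ge\kappa+1$, and we substitute $t=\|(r,h)\|$.
- **(D3)** $D^{1/\gamma}=h^{-\kappa/\gamma}r^2+h^{\alpha/\gamma}$ is a parabola in $r$. Raising $h$ flattens it and raises its minimum.

Throughout, the probability density $\lambda$ is positive in the interior of a closed, possibly unbounded interval $\Omega$ and vanishes outside. We assume $\int|\omega|^{2\gamma}\lambda\,d\omega<\infty$, which is equivalent to finite distortion. For pairs $(q_n,h_n)$, $n\in[N]$, put

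$$D_n(\omega)=D(\omega-q_n,h_n),\qquad u=\min_{n\in[N]}D_n,\qquad \bar D=\int_\Omega u\lambda\,d\omega .$$

A quantizer is *optimal* if it minimizes $\bar D$ over all positions and heights.

By (D3), two distinct pairs tie at no more than two points. Hence $\Omega$ splits into finitely many maximal intervals of positive length on which one $D_n$ is minimal. We call them *pieces*. The region $\mathcal V_n$ is the union of the pieces of $n$. A *gap* of $\mathcal V_n$ is the interval between two of its consecutive pieces.

## III. Optimizing quantizers for non-uniform densities

**Lemma 1.**

(a) *An optimal quantizer exists. Its pairs are distinct and its regions have positive probability.*

(b) *Let $V\subset\Omega$ have positive probability. Then $\int_VD(\omega-q,h)\lambda\,d\omega$ has a unique minimizer $(q,h)$, called the centroid of $V$. It is the only solution of*

$$\int_V\partial_rD(\omega-q,h)\lambda\,d\omega=0,\qquad \int_V\partial_hD(\omega-q,h)\lambda\,d\omega=0, \tag{1}$$

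*and $\inf V<q<\sup V$. Each pair of an optimal quantizer is the centroid of its region.*

(c) *If a piece of $\mathcal V_j$ lies in a gap of $\mathcal V_n$, then $h_j<h_n$ and all of $\mathcal V_j$ lies in that gap.*

*Proof.* By (D1), every sequence of pairs has a subsequence that either converges in $\mathbb R\times(0,\infty)$ or has distortion tending to infinity almost everywhere. Fatou's lemma therefore gives a minimizer in (b), and a minimizer with at most $N$ pairs in (a). An unused or repeated pair could be placed at an interior point of $\Omega$ with a very small height, which would strictly lower $\bar D$. This proves (a).

For two distinct pairs, the vectors $(\omega-q,h)$ are parallel for at most one $\omega$. So the integral in (b) is strictly convex, by the representation in (D2). The first equation of (1) locates $q$. Replacing a pair by the centroid of its region would lower $\bar D$ unless they agree.

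In (c), the polynomial $D_j^{1/\gamma}-D_n^{1/\gamma}$ has degree at most two and takes the signs $+,-,+$. Its leading coefficient is thus positive, and it is negative only inside the gap. ∎

### A. Local optimality conditions

Define the odd function

$$\Phi(y)=\int_0^y\partial_hD(r,1)\,dr=\int_0^y(1+r^2)^{\gamma-1}(\alpha-\kappa r^2)\,dr .$$

It has a unique positive zero $w$. It is positive on $(0,w)$ and negative on $(w,\infty)$. Put $\tau=D(w,1)$. For a uniform density, an interval with centroid $(q,h)$ has half-width $wh$ and distortion $\tau h^\alpha$ at both ends. For $\kappa=1$, the number $1/w$ is the constant $g(\gamma)$ of [1]. A falling density moves the two ends in opposite ways.

**Lemma 2.** *Let $\lambda$ be non-increasing on an interval $(s,s')\subset\Omega$ with centroid $(q,h)$, where $s'=\infty$ is allowed. Then*

$$q-s\le wh\le s'-q .$$

*In particular, the distortion is at most $\tau h^\alpha$ at $s$ and at least $\tau h^\alpha$ at $s'$.*

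*Proof.* See Appendix A.

### B. The optimal regions for a monotone density

For $T\ge h^\alpha$, let $\rho_h(T)\ge0$ be the solution of $D(\rho_h(T),h)=T$. The next lemma considers a high UAV followed by a low one. Reversing their order lowers the distortion accumulated up to every point.

**Lemma 3.** *Let $h<H$ and $H^\alpha<T_1\le T_2\le\tau h^\alpha$. Let $a<Q<s<q<b$ satisfy*

$$Q-a=\rho_H(T_1),\quad s-Q=\rho_H(T_2),\quad q-s=\rho_h(T_2),\quad b-q=\rho_h(T_1).$$

*Let $v=D(\cdot-Q,H)$ on $[a,s]$ and $v=D(\cdot-q,h)$ on $[s,b]$. Then*

$$\int_a^xv(a+b-\omega)\,d\omega\le\int_a^xv(\omega)\,d\omega\qquad\text{for all }x\in[a,b]. \tag{2}$$

*Proof.* See Appendix B.

**Theorem 1.** *Let $\lambda$ be non-increasing on $(m,\infty)$, and let $N$ be arbitrary. In every optimal quantizer, each region contained in $[m,\infty)$ is an interval. Of two adjacent such regions, the right one has a height at least as large as the left one.*

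*In particular, if $\lambda$ is monotone on $\Omega$, then all regions are intervals, and the heights are non-decreasing in the direction in which $\lambda$ falls.*

*Proof.* See Appendix C.

*Remark.* Theorem 1 needs neither continuity nor log-concavity. For a unimodal density, it shows that a disconnected optimal region must reach both sides of the mode.

### C. The optimal $N$-level parameter quantizer for a log-concave density

A *regular quantizer* is a partition of $\Omega$ into $N$ consecutive intervals, called cells, together with one pair for each cell. The cells need not be the regions $\mathcal V_n$.

Let $X:(0,1)\to\Omega$ be the quantile function of $\lambda$. For $0\le y\le z\le1$, put

$$C(y,z)=\min_{q,h}\int_y^zD(X(\xi)-q,h)\,d\xi .$$

The best regular quantizer with boundaries $b_n=X(p_n)$ has average distortion

$$E(\mathbf p)=\sum_{n=1}^NC(p_{n-1},p_n),\qquad 0=p_0\le p_1\le\dots\le p_N=1 .$$

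**Lemma 4.** *The function $C$ is continuous. If $\lambda$ is log-concave, then $C$ is convex. In that case, if midpoint convexity is an equality for two nonempty cells, the conditional distributions on these cells are translates of each other.*

*Conversely, if $\lambda$ is continuous in the interior of $\Omega$ and $C$ is convex, then $\lambda$ is log-concave.*

*Proof.* See Appendix D.

**Theorem 2.** *Let $\lambda$ be log-concave, and let $N$ be arbitrary. Then $E$ is convex and has a unique minimizer. It gives the only regular quantizer that has nonempty cells, has centroidal pairs, and satisfies*

$$D_n(b_n)=D_{n+1}(b_n),\qquad n\in[N-1]. \tag{3}$$

*Proof.* Convexity and existence follow from Lemma 4. Splitting a nonempty cell at its point $q$ strictly lowers the distortion, since $q$ is interior to neither part. So a minimizer has no empty cell.

Consider two minimizers. By Lemma 4, the conditional distributions on their $n$th cells differ by a translation $\delta_n$. Adjacent cells share a finite endpoint, so all $\delta_n$ equal one number $\delta$, and $\Omega+\delta=\Omega$. Suppose $\delta\ne0$. Then $\Omega=\mathbb R$, and the continuous function $\lambda(\omega+\delta)/\lambda(\omega)$ is constant on each cell. It is therefore constant, and equal to $1$ by normalization. A probability density cannot be periodic, so $\delta=0$.

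Now let $\mathbf p$ have nonempty cells. Freeze the pairs at the centroids of these cells, and let $\tilde E$ be the resulting distortion as a function of the boundaries in quantile coordinates. Then $E\le\tilde E$, with equality at $\mathbf p$, and $\partial_n\tilde E(\mathbf p)=D_n(b_n)-D_{n+1}(b_n)$. Hence every subgradient of $E$ at the interior point $\mathbf p$ equals $\nabla\tilde E(\mathbf p)$. So $\mathbf p$ minimizes $E$ if and only if (3) holds. ∎

We can now state the main result. It puts no restriction on the shape of the competing regions.

**Theorem 3.** *Let $\lambda$ be log-concave, and assume one of the following.*

(a) *$\lambda$ is monotone on $\Omega$, and $N$ is arbitrary.*

(b) *$\Omega$ is compact, $\lambda$ is positive and Lipschitz on $\Omega$, and $N\ge N_0(\lambda,\alpha,\kappa)$.*

*Then the optimal quantizer is unique up to relabeling. Its regions are intervals, and it is the quantizer of Theorem 2.*

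*Proof.* See Appendix E.

*Remark.* Case (a) includes exponential, half-Gaussian, and linear densities and all their truncations. For a uniform density, Lemma 2 applies in both directions, and (3) gives equal widths and heights. This recovers the quantizer of [1, Thm. 1].

*Example 1.* Let $\alpha=\kappa=1$. By (1), the centroid consists of the conditional mean and standard deviation. Take $\lambda(\omega)=e^{-\omega}$ on $[0,\infty)$ and $N=2$. Then $(q_2,h_2)=(b_1+1,1)$, and (3) reads $D_1(b_1)=2$. Its solution $b_1\approx1.26$, with $(q_1,h_1)\approx(0.50,0.35)$, is the global optimum.

*Example 2.* Keep $\alpha=\kappa=1$ and $N=2$. Let $\lambda$ be a Laplace density on $\mathbb R$ with different rates on the two sides of its mode. It is log-concave, yet every optimal quantizer has a disconnected region.

Otherwise, the regions are two half-lines meeting at a point $b$, and (D3) forces $h_1=h_2$. On one half-line the source is exponential, so $|q_n-b|=h_n$ there. Since $D_1(b)=D_2(b)$, the same holds on the other half-line. For a log-concave density on $[0,\infty)$, the standard deviation is at most the mean, with equality only for an exponential density [12]. So both conditional distributions are exponential with the same rate, a contradiction.

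## IV. A Lloyd-like algorithm

Start from any $\mathbf p$. For $n=1,\dots,N-1$ in turn, replace $p_n$ by the minimizer of

$$C(p_{n-1},p)+C(p,p_{n+1}),\qquad p\in[p_{n-1},p_{n+1}],$$

and repeat this sweep. For a log-concave density, each step is a convex problem in one variable.

**Theorem 4.** *For log-concave $\lambda$, the iterates converge to the minimizer of $E$ from every starting point. Under the assumptions of Theorem 3, the limit gives the globally optimal quantizer.*

*Proof.* If $p_{n-1}<p_{n+1}$, apply Theorem 2 with $N=2$ to the conditional density on the two cells. It shows that the step has a unique minimizer, which is interior and satisfies (3) at $b_n$. If $p_{n-1}=p_{n+1}$, the step is trivial. By uniqueness and the continuity of $C$, each step is a continuous map.

The values of $E$ do not increase. So a sweep started at a limit point of the sweep iterates leaves $E$ unchanged, and by uniqueness every step fixes that point. No empty cell can then be adjacent to a nonempty one. Thus all cells are nonempty and (3) holds. By Theorem 2, the limit point is the minimizer, and compactness gives convergence. ∎

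## V. Conclusion

On the line, monotonicity of the source makes the optimal Möbius regions intervals, and log-concavity makes the design of intervals convex. Together they determine the parameter optimized quantizer for every number of points. For two-sided unbounded log-concave sources, such as the Gaussian, we have proved uniqueness only among regular quantizers. Example 2 shows that this restriction can cost distortion. We leave open whether it ever does so for symmetric log-concave sources when $\kappa=1$.

## Appendix A: Proof of Lemma 2

By translation and scaling, let $q=0$ and $h=1$. Put $A=-s>0$, $z(y)=D(y,1)$, and $z_A=z(A)$. On the interval, $\lambda$ is a mixture of the indicators of $[-A,y]$ with respect to a nonzero measure $\mu$ on $\{y\in\mathbb R:-A<y\le s'\}$. By Fubini's theorem, (1) becomes

$$\int(z(y)-z_A)\,d\mu=0,\qquad \int(\Phi(y)+\Phi(A))\,d\mu=0. \tag{4}$$

Hence every affine function $\Lambda$ with $\Lambda(z_A)=-\Phi(A)$ satisfies

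$$\int\big(\Phi(y)-\Lambda(z(y))\big)\,d\mu=0. \tag{5}$$

Define $\varphi$ on $[1,\infty)$ by $\varphi(z(y))=\Phi(|y|)$. Its derivative is $(\alpha-\kappa y^2)/(2\gamma|y|)$. So $\varphi$ is strictly concave, $\varphi(1)=0$, and $\varphi'(1+)=\infty$.

Suppose $A>w$. Then $-\varphi(z_A)>\varphi(z_A)$. As $z_0$ runs from $1$ to $z_A$, the value at $z_A$ of the tangent to $\varphi$ at $z_0$ runs from $\infty$ to $\varphi(z_A)$. So the tangent $\Lambda$ at some $z_0\in(1,z_A)$ has $\Lambda(z_A)=-\varphi(z_A)$.

We have $\varphi<\Lambda$ except at $z_0$. The convex function $-\varphi-\Lambda$ is negative at $1$ and zero at $z_A$, so it is negative on $[1,z_A)$. The integrand of (5) is therefore nonpositive for all $y>-A$, and it vanishes only if $z(y)=z_0$. Thus $\mu$ is concentrated where $z(y)=z_0<z_A$, contrary to (4). This proves $A\le w$.

Now suppose $s'<w$. Let $\Lambda$ be the tangent to $-\varphi$ at $z_A$. For $-A<y<w$ we have $\varphi(z(y))\ge0$, and so

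$$\Phi(y)\ge-\varphi(z(y))\ge\Lambda(z(y)).$$

The second inequality is strict unless $y=A$, and in that case the first is strict. This contradicts (5). ∎

## Appendix B: Proof of Lemma 3

At the points where $D(\cdot,k)=T$, the parabola (D3) of height $k$ has absolute slope

$$2\sqrt{k^{-\kappa/\gamma}\,(T^{1/\gamma}-k^{\alpha/\gamma})}, \tag{6}$$

which strictly decreases in $k$. Integrating the reciprocal slopes gives

$$\rho_h(T')-\rho_h(T)<\rho_H(T')-\rho_H(T)\qquad\text{for }H^\alpha\le T<T'. \tag{7}$$

Let $a=0$. For $k\in\{h,H\}$ and $y\ge0$, put

$$\psi_k(y)=\big(T_2-D(y-\rho_k(T_1),k)\big)_+ .$$

This function is supported on $[0,L_k]$, where $L_k=\rho_k(T_1)+\rho_k(T_2)$. We have $b=L_h+L_H$ and

$$T_2-v(y)=\psi_H(y)+\psi_h(b-y). \tag{8}$$

*Step 1: total masses.* Let $G_k(T)=\int_0^\infty(T-D(r,k))_+\,dr$. Then

$$\partial_TG_k=\rho_k(T),\qquad \partial_kG_k=-k^\alpha\,\Phi(\rho_k(T)/k).$$

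For $k\in[h,H]$ we have $T_2\le\tau k^\alpha$, that is, $\rho_k(T_2)\le wk$. Hence $G_h(T_2)\ge G_H(T_2)$. Splitting the integral of $\psi_k$ at its peak gives

$$\int_0^\infty\psi_k=G_k(T_2)+G_k(T_1)+(T_2-T_1)\rho_k(T_1)=2G_k(T_2)-\int_{T_1}^{T_2}\big(\rho_k(T)-\rho_k(T_1)\big)\,dT .$$

With (7), this shows $\int\psi_h\ge\int\psi_H$.

*Step 2: one sign change.* The function

$$D(y-\rho_H(T_1),H)^{1/\gamma}-D(y-\rho_h(T_1),h)^{1/\gamma}$$

is a strictly concave quadratic. It vanishes at $0$ and has positive slope there, by (6). So for some $y_0>0$, we have $\psi_h\ge\psi_H$ on $[0,y_0]$ and $\psi_h\le\psi_H$ afterwards. With Step 1,

$$\int_0^x\psi_h\ge\int_0^x\psi_H\qquad\text{for all }x\ge0. \tag{9}$$

*Step 3: conclusion.* The difference of the two sides of (2) is invariant under $x\mapsto b-x$, so we may assume $x\le b/2$.

If $L_H\ge L_h$, then (8) gives $T_2-v(y)=\psi_H(y)$ and $T_2-v(b-y)\ge\psi_h(y)$ on $[0,b/2]$. So (2) follows from (9).

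If $L_H<L_h$, we show $v(b-y)\le v(y)$ on all of $[0,b/2]$. Since $\psi_h(L_H)>0=\psi_H(L_H)$, we have $y_0\ge L_H$, which settles $y\le L_H$. For $L_H\le y\le b/2$, the claim reads $\psi_h(y)\ge\psi_h(b-y)$. It holds because $\psi_h$ decreases with the distance from its peak $\rho_h(T_1)$, and $\rho_h(T_1)\le L_h/2\le b/2$. ∎

## Appendix C: Proof of Theorem 1

If two adjacent regions in $[m,\infty)$ are intervals with heights $h$ (left) and $h'$ (right) and common endpoint $x$, Lemma 2 gives

$$\tau h^\alpha\le u(x)\le\tau h'^\alpha .$$

It remains to exclude gaps. Non-decreasing densities then follow by reflection.

*Step 1: the first gap.* Suppose that some region in $[m,\infty)$ has a gap. Among all such gaps, choose $[s,t]$ with the smallest right endpoint. Let $(Q,H)$ be the pair of its region $\mathcal V$. The piece $[a,s]$ before the gap is the first piece of $\mathcal V$, so $Q>a$ by Lemma 1(b).

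By Lemma 1(c) and the choice of $t$, the gap is a union of regions that are intervals with heights below $H$. Applying Lemma 2 to each of them gives $u(s)\le u(t)$. Both values are attained by $(Q,H)$, so

$$2Q\le s+t. \tag{10}$$

Let $[s,s']$ be the first region in the gap, with pair $(q,h)$, and put $T_2=u(s)$. By Lemma 2,

$$T_2\le\tau h^\alpha,\qquad q-s=\rho_h(T_2)\le s'-q .$$

Put $T_1=\min(u(a),T_2)$ and $b=q+\rho_h(T_1)$. Then $s<b\le s'\le t$.

*Step 2: exchanging the two UAVs.* We keep the heights $h$ and $H$ and move the positions to $q'$ and $Q'$. The low UAV will serve $[a,a+b-s]$. The high UAV will serve $[a+b-s,s']$ and the later pieces of $\mathcal V$. All other assignments are unchanged. Let $\tilde u$ be the new distortion function. We choose the positions so that

$$Q<Q',\qquad Q+Q'\le2t,\qquad D(b-Q',H)=T_1, \tag{11}$$

$$\int_a^x(\tilde u-u)\,d\omega\le0\qquad\text{for all }x\in[a,b]. \tag{12}$$

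*Case 1: $u(a)<T_2$.* Here $a<Q<(a+s)/2$. Take $Q'=a+b-Q$ and $q'=a+b-q$. Then (11) is immediate. On $[a,b]$ we have $\tilde u(\omega)=u(a+b-\omega)$, so (12) is Lemma 3.

*Case 2: $u(a)\ge T_2$.* Here $T_1=T_2$ and $b=2q-s$. Take $Q'=Q+b-s$ and $q'=q-(s-a)$. By (10), $Q+Q'\le t+b\le2t$, and the rest of (11) is immediate.

Put $a_0=\min(s,2Q-s)\in[a,s]$. The graph of $u$ over $[a,b]$ consists of three blocks, of which the first or the second may be empty:

1. the block over $[a,a_0]$, where $u\ge T_2$;
2. a symmetric valley of the high UAV over $[a_0,s]$;
3. a symmetric valley of the low UAV over $[s,b]$, where $u\le T_2$.

The graph of $\tilde u$ arises by moving the third block to the front. Moving it past the second block is the reflection of $[a_0,b]$. By Lemma 3, this increases no integral over $[a,x]$. Moving it past the first block puts values at most $T_2$ ahead of values at least $T_2$, which increases no such integral either. This proves (12).

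*Step 3: the distortion drops.* On $[a,b]$, the density is a mixture of indicators of intervals $[a,x]$. So (12) gives $\int_a^b(\tilde u-u)\lambda\,d\omega\le0$.

Next, let $\omega\in(b,s']$ and $T=u(\omega)>T_1$. By (11) and (7),

$$|\omega-Q'|\le\rho_H(T_1)+(\omega-b)=\rho_H(T_1)+\rho_h(T)-\rho_h(T_1)<\rho_H(T).$$

Hence $\tilde u(\omega)<u(\omega)$.

Finally, by (11), every $\omega>t$ is closer to $Q'$ than to $Q$. So $\tilde u<u$ on the later pieces of $\mathcal V$, except possibly at $t$. These pieces have positive probability. Altogether $\int\tilde u\lambda<\int u\lambda$, which contradicts optimality. ∎

## Appendix D: Proof of Lemma 4

As an infimum of continuous functions, $C$ is upper semicontinuous. It is nonnegative and vanishes for $y=z$. For $y<z$, lower semicontinuity follows from the subsequence argument and Fatou's lemma, as in Lemma 1.

Let $\lambda$ be continuous in the interior of $\Omega$, and put $J=\lambda\circ X$, so that $X'=1/J$. The density is log-concave if and only if $J$ is concave [10], because $J'=(\log\lambda)'\circ X$ for right derivatives.

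Assume that $J$ is concave. For $i=0,1$, take cells $(y_i,z_i)$ with probabilities $\pi_i=z_i-y_i>0$ and centroids $(q_i,h_i)$. Let $(y,z)$ be their midpoint, with probability $\pi=(\pi_0+\pi_1)/2$. For $\xi\in(0,1)$, put

$$r_i(\xi)=X(y_i+\xi\pi_i)-q_i,\qquad J_i(\xi)=J(y_i+\xi\pi_i),$$

$$\bar r=\frac{\pi_0r_0+\pi_1r_1}{2\pi},\qquad \bar h=\frac{\pi_0h_0+\pi_1h_1}{2\pi}.$$

By Lemma 1(b), each $r_i$ is negative near $0$ and positive near $1$. So $\bar r(\xi_0)=0$ for some $\xi_0$. Put $r(\xi)=X(y+\xi\pi)-X(y+\xi_0\pi)$. The concavity of $J$ and the Cauchy–Schwarz inequality give

$$0<r'=\frac{\pi}{J(y+\xi\pi)}\le\frac1{2\pi}\,\frac{(\pi_0+\pi_1)^2}{J_0+J_1}\le\frac1{2\pi}\Big(\frac{\pi_0^2}{J_0}+\frac{\pi_1^2}{J_1}\Big)=\bar r'. \tag{13}$$

Both functions vanish at $\xi_0$, so $|r|\le|\bar r|$. By (D1) and (D2),

$$C(y,z)\le\pi\int_0^1D(r,\bar h)\,d\xi\le\pi\int_0^1D(\bar r,\bar h)\,d\xi\le\frac{C(y_0,z_0)+C(y_1,z_1)}2 .$$

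Since $C$ is continuous, it is convex.

Equality forces $r=\bar r$, and hence equality in the Cauchy–Schwarz step of (13). This means $\pi_0/J_0=\pi_1/J_1$, that is, $r_0'=r_1'$. So the two conditional quantile functions differ by a constant.

Conversely, let $C$ be convex. By the continuity of $\lambda$ and (D1), there is a constant $c>0$ such that

$$\lim_{\varepsilon\downarrow0}\varepsilon^{-1-\alpha}C(y,y+\varepsilon\pi)=c\,\pi^{1+\alpha}J(y)^{-\alpha}\qquad(0<y<1,\ \pi>0).$$

The limit is convex in $(y,\pi)$. Subtracting $\pi$ and minimizing over $\pi>0$ preserves convexity and gives a negative constant times $J(y)$. Hence $J$ is concave. ∎

## Appendix E: Proof of Theorem 3

An optimal quantizer whose regions are intervals minimizes $E$. By Theorem 2 and Lemma 1(b), it therefore suffices to exclude gaps. In case (a), this is Theorem 1.

In case (b), all implied constants depend only on $\lambda$, $\alpha$, and $\kappa$, and $\asymp$ denotes equality up to such constant factors. Suppose that an optimal quantizer has a gap. Choose a gap $[s,t]$ that is minimal under inclusion. Let $(Q,H)$ be the pair of its region, and put $f=D(\cdot-Q,H)$. By Lemma 1(c), the regions inside the gap are intervals with heights below $H$.

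Let $V$ be one of them, with centroid $(q,h)$. Comparison with the pair $(q,|V|)$ shows that its contribution to $\bar D$ is $O(|V|^{1+\alpha})$. This contribution is also at least a constant times

$$\max\big(h^\alpha|V|,\ h^{-\kappa}|V|^{1+2\gamma}\big).$$

Hence $h\asymp|V|$, and $u=O(h^\alpha)$ on $V$.

Apply this to the first and last regions of the gap, and use $u(s)=f(s)\ge H^\alpha$ and $u(t)=f(t)$. With (D1), we obtain

$$|s-Q|+|t-Q|=O(H),\qquad t-s\asymp H,\qquad H^{1+\alpha}=O(\bar D).$$

Equally spaced points show that $\bar D=O(N^{-\alpha})$. So $H\to0$ as $N\to\infty$. Since $\partial_r^2D$ is positive and homogeneous of degree $\alpha-2$, we also have

$$f'(t)-f'(s)\asymp H^{\alpha-1},\qquad f'(s)=O(H^{\alpha-1}). \tag{14}$$

Now shift all UAVs of the gap, together with their regions, by a small $\delta$. Let $(Q,H)$ serve the vacated interval. The distortion of this assignment differs from $\bar D$ by $\Psi(\delta)-\Psi(0)$, where

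$$\Psi(\delta)=\int_s^tu(\omega)\lambda(\omega+\delta)\,d\omega-\int_{s+\delta}^{t+\delta}f\lambda\,d\omega .$$

Optimality requires $\Psi(\delta)+\Psi(-\delta)-2\Psi(0)\ge0$.

Since $\log\lambda$ is concave and Lipschitz, $\lambda(\omega\pm\delta)\le\lambda(\omega)e^{\pm k\delta}$ with a bounded supergradient $k=k(\omega)$. So the second difference of the first integral is at most $O(\delta^2H^{1+\alpha})$. The second difference of the second integral is

$$\int_0^\delta\big[(f\lambda)(t+x)-(f\lambda)(t-x)-(f\lambda)(s+x)+(f\lambda)(s-x)\big]\,dx .$$

As $\delta\downarrow0$, the Lipschitz bound on $\lambda$ shows that this is at least

$$\delta^2\big(f'(t)\lambda(t)-f'(s)\lambda(s)-O(H^\alpha)\big)-o(\delta^2).$$

By (14) and $|\lambda(t)-\lambda(s)|=O(H)$, there is a constant $c>0$ with

$$\limsup_{\delta\downarrow0}\frac{\Psi(\delta)+\Psi(-\delta)-2\Psi(0)}{\delta^2}\le-cH^{\alpha-1}+O(H^\alpha).$$

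The right side is negative for large $N$, a contradiction. ∎
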